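# Predicting Unseen Interventions in Causal Factor Graphs: Θ(m²) Experiments Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal models of large systems are used to predict interventions that were never performed. For an unrestricted graph on $d$ variables, this can take nearly one experiment per variable. Lopez et al. proposed routing all causal effects through $m\ll d$ factors, and found that such models predict held-out genetic perturbations well. The known guarantees for these models assume faithfulness and exact distributions. Here, we remove both assumptions. For Gaussian models with linear factors, or neural-network factors of fixed width, $O(m^2)$ adaptively chosen single-node interventions determine all but $O(m)$ of the $d$ causal mechanisms. They therefore determine the outcome of every intervention that avoids those $O(m)$ nodes. The graph may be dense, the noise variances are unknown, and neither bound depends on $d$. Both orders are optimal: with $o(m^2)$ interventions the worst-case number of errors is linear in $d$, and $\Omega(m)$ errors persist until the number of interventions is linear in $d$. Our guarantees hold uniformly at polynomial sample sizes. For linear factors, we attain them in polynomial time without knowing $m$.

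## 1 Introduction

Predicting the effect of an untested intervention is a central goal of causal inference. In a Perturb-seq screen [1], for example, thousands of genes are measured, often only some are perturbed, and a model is expected to supply the rest. This cannot be done in general, because a directed acyclic graph (DAG) on $d$ nodes may require $d-1$ single-node experiments [2].

Lopez, Hütter, Pritchard and Regev [3] restricted the search to factor DAGs ($f$-DAGs), in which variables interact through $m$ factors. Their method, DCD-FG, outperformed its competitors on held-out interventions. They proved that, under faithfulness, the graph is identifiable when each factor has two or more parents. They also noted that this says little about high-dimensional data. Faithfulness alone gives no uniform finite-sample guarantee [4], and the strong faithfulness used to obtain one often fails [5]. Their analysis of the Boolean rank suggested that factor structure should still help, but did not bound the error of any estimator.

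In this work, we determine how many experiments factor structure requires when faithfulness is not assumed (Table 1). The key idea is to attach to each node a rank-one operator, which records how the node depends on the system and how the system responds to it. These operators span a space of dimension $O(m^2)$. An exact identity shows that intervening on a basis of that space verifies almost all other nodes.

**Table 1:** Comparison with related work. $^\dagger$Linear factors, or networks with first layers of fixed width.

| Work | Identifying assumption | Interventions | Recovers |
|---|---|---|---|
| Eberhardt et al. [2] | faithfulness | $d-1$ | graph |
| Lopez et al. [3] | faithfulness, two parents per factor | none | graph |
| Loh and Bühlmann [6] | linearity, noise variances known up to scale | none | all mechanisms |
| Mazaheri et al. [7] | weakened faithfulness | $O(d^2)$, multi-node | graph |
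| *This work* | $m$ factors$^\dagger$, Gaussian noise | $\Theta(m^2)$ | all but $\Theta(m)$ mechanisms |

After giving the background (Section 2), we introduce these operators and obtain matching upper and lower bounds on the number of interventions (Section 3). We then present finite-sample guarantees and a polynomial-time algorithm (Section 4). All proofs appear in the appendices.

## 2 Background

### 2.1 Causal Factor Models

A *factor model* $M$ with $m$ factors and width $r$ is a system

$$X=f(X)+\xi,\qquad f(x)=\mu+A\,g(U^\top x),\qquad \xi\sim N(0,\Omega).\tag{1}$$

Here $A\in\mathbb R^{d\times m}$, $U\in\mathbb R^{d\times r}$, $g:\mathbb R^r\to\mathbb R^m$ is Lipschitz, and $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_d)$ is positive definite. We require acyclicity: in some ordering of the nodes, each *mechanism* $f_j$ depends only on earlier coordinates. The ordering and all parameters are unknown. We denote this class by $\mathcal M(m,r)$.

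The DCD-FG model, with $m$ networks whose first layers have $w$ units, lies in $\mathcal M(m,mw)$. The linear models $f(x)=Bx$ with $\operatorname{rank}B\le m$, studied in [8], form a subclass $\mathcal L(m)\subset\mathcal M(m,m)$.

Let $P$, $p$ and $\Sigma$ be the law, density and covariance of $X$, and let $\|\cdot\|_P$ be the norm of $L^2(P)$. Then $p=\prod_jp_j$, where $p_j(x)$ is the $N(f_j(x),\omega_j)$ density at $x_j$. A perfect intervention on a set $I$ draws its variables independently from a known, positive, continuous density $q$. This gives

$$p^{(I)}(x)=p(x)\prod_{j\in I}\frac{q(x_j)}{p_j(x)}.\tag{2}$$

Given $P$, an intervention on $j$ thus reveals exactly the pair $(f_j,\omega_j)$. Our procedures see the observational regime and then choose single targets one at a time. We write $S$ for the set of targets so far.

Primes refer to a second model $M'$. A node is *wrong* in $M'$ if $f'_j\ne f_j$. By (2), a model with the correct observational law predicts the full joint law under any intervention whose targets include no wrong node.

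### 2.2 Identifiability and Experimental Design

The identifiability result of [3] has been extended to the factors themselves by Saulus et al. [9] and Gu et al. [10]. Both assume a form of faithfulness, as does the theory of choosing interventions to orient a known Markov equivalence class [11]. Mazaheri et al. [7] allow path cancellations but intervene on every node. Closest in aim is the work of Zweig et al. [12], who show that about $m$ interventions identify a linear stochastic differential equation with a generic rank-$m$ drift. Our bounds concern structural equations and hold for every parameter value.

We use several known ideas. Known noise variances identify a linear DAG [6, 13], whose order can then be found from conditional variances [14]. Separating a diagonal matrix from a low-rank one is the basis of factor analysis [15]. Querying only when an input leaves the span of earlier inputs is standard in learning theory [16]. Trace orthogonality is a classical tool for spaces of nilpotent matrices [17].

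## 3 Identifying Factor Models from Few Interventions

### 3.1 Signatures and Relationship to Low-Rank Structure

For a Lipschitz function $\varphi$ on $\mathbb R^d$, let

$$c_j(\varphi)=\omega_j^{-1}\,\mathbb E[\xi_j\varphi(X)]-\mathbb E[\partial_j\varphi(X)].\tag{3}$$

This is the average effect of node $j$ on $\varphi$ through the other variables. It vanishes on constants. The *signature* of $j$ is the operator

$$t_j:\varphi\mapsto c_j(\varphi)\,f_j$$

on Lipschitz functions modulo constants. Two signatures satisfy $\operatorname{Tr}(t_it'_j)=c_i(f'_j)\,c'_j(f_i)$.

In a linear model, we identify $f_j$ with the $j$th row $b_j$ of $B$. Stein's lemma identifies $c_j$ with the vector of total effects $((I-B)^{-1}-I)e_j$. The signature is then the matrix $b_jc_j^\top$.

**Lemma 1 (Structure of a factor model).** *For every model in $\mathcal M(m,r)$:*

1. *The signature $t_j$ depends only on $P$ and $f_j$.*
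2. *$\operatorname{Tr}(t_it_j)=0$ for all $i,j$.*
3. *The signatures span a space of dimension at most $mr$. In $\mathcal L(m)$, the dimension is at most $m(m-1)/2$.*
4. *$\operatorname{rank}(\Sigma-\Omega)\le 2m$. Hence two such models with the same covariance have different noise variances at no more than $4m$ nodes.*

The following identity drives all of our upper bounds.

**Lemma 2 (Discrepancy identity).** *If two factor models have the same observational law, then for every node $j$,*

$$\|f_j-f'_j\|_P^4=(\omega_j-\omega'_j)^2+4\,\omega_j\omega'_j\operatorname{Tr}(t_jt'_j).\tag{4}$$

Both lemmas are proven in Appendix A. The first term on the right of (4) vanishes at all but $4m$ nodes. Interventions can make the second vanish at nodes that were never targeted.

### 3.2 Predicting Held-Out Interventions

**Proposition 1 (Certificate for held-out targets).** *Let $M,M'\in\mathcal M(m,r)$ agree on the observational law and on the intervention at each $s\in S$. Among the nodes $j$ with $t'_j\in\operatorname{span}\{t'_s:s\in S\}$, at most $4m$ are wrong.*

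The condition involves only the fitted model, and it applies to any experimental design. It holds whenever $A'_j\otimes U'_j$ is in the span of the $A'_s\otimes U'_s$, where subscripts denote rows. Choosing targets to meet it gives our main result.

**Theorem 1 (Dimension-free identification).** *There is an adaptive procedure that, given exact distributions from any model in $\mathcal M(m,r)$, performs at most $mr+4m$ single-node interventions and returns a model with the correct observational law and at most $6m$ wrong nodes. On $\mathcal L(m)$, $m(m+7)/2$ interventions suffice.*

The procedure first fits any model of the class to $P$ and records its noise variances $\omega^0$. It then repeats two steps.

1. Fit any model $M'$ of the class to all regimes seen so far.
2. If some node has $\omega'_j=\omega^0_j$ and $t'_j\notin\operatorname{span}\{t'_s:s\in S\}$, intervene on one such node. Otherwise return $M'$.

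The proofs appear in Appendix B.

### 3.3 Lower Bounds

A rank-$m$ matrix has $m$ independent rows, so one might expect $O(m)$ interventions to suffice. In fact, each *pair* of factors can conceal a separate reversal of causal direction.

**Theorem 2 (Optimality).** *Let $m\ge5$, $d\ge m^3$ and $k=\lfloor(m-3)/2\rfloor$. Consider any adaptive, possibly randomized procedure that sees exact distributions and performs at most $K$ single-node interventions.*

1. *On some model in $\mathcal L(m)$, it has at least $d/m^2$ wrong nodes with probability at least $1-K/k^2-m^2/d$.*
2. *If $K\le d/128$, then on some model in $\mathcal L(m)$ it has at least $\lfloor m/3\rfloor/2$ wrong nodes in expectation.*

The proof is in Appendix C. For linear models, the worst-case number of wrong nodes thus drops from linear in $d$ to $\Theta(m)$ at a budget between roughly $m^2/4$ and $m^2/2$. It stays at that order until the budget is linear in $d$.

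## 4 Learning Factor Models from Finite Samples

The hard instances in Theorem 2 rely on exact cancellations. Finite samples cannot distinguish them from nearby models, so a uniform guarantee must handle them. We show that this costs only a constant factor in the number of interventions. Below, $\varepsilon$ is the target accuracy, $\kappa\ge1$ is a known conditioning bound, and $R=\lceil\max\{d,\kappa,1/\varepsilon,2\}\rceil$.

**Non-linear factors.** Call a model *$\kappa$-regular* if $\omega_j\in[1/\kappa,\kappa]$ for all $j$, $\|f(0)\|\le\kappa$, and both $x\mapsto x-f(x)$ and its inverse are $\kappa$-Lipschitz. These conditions put no lower bound on edge strengths or partial correlations.

**Theorem 3 (Uniform finite-sample guarantee).** *There is an absolute constant $C$ such that the following holds with $\delta=R^{-C}$ and $q=N(0,R^6)$. Let the true model lie in a known class $\mathcal C\subset\mathcal M(m,r)$ of $\kappa$-regular models. Suppose a fitting routine returns a member of $\mathcal C$ that is within total variation $\delta$ of the truth in every regime seen so far.*

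*Then an adaptive procedure performs at most $2mr+4m$ interventions and returns a model such that, for all but $8m$ nodes,*

$$\|f'_j-f_j\|_P\le\varepsilon\quad\text{and}\quad|\omega'_j-\omega_j|\le\varepsilon.$$

*If $\mathcal C$ is finite, $O(\delta^{-2}\log(d|\mathcal C|/\beta))$ samples per regime provide such a routine with probability at least $1-\beta$.*

For networks stored at finite precision, $\log|\mathcal C|$ is at most their size in bits. The proof is in Appendix D.

**A polynomial-time algorithm.** Theorem 3 leaves a non-convex fitting problem to be solved. For linear models, regressions and linear programs can replace it.

**Theorem 4 (Efficient learning).** *There is an algorithm, which is not given $m$, with the following guarantee. Let the true model lie in $\mathcal L(m)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and let $q=N(0,1)$. The algorithm's sample size and running time are polynomial in $R$ and $\log(1/\beta)$. With probability at least $1-\beta$, it performs at most $4m^2+16m$ interventions, and it estimates $b_j$, $\omega_j$ and the total effects $c_j$ to Euclidean error $\varepsilon$ for all but $2m$ nodes.*

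The remaining errors arise only when the observational law has an explanation of lower rank than the truth.

**Proposition 2 (Exact recovery at minimal rank).** *Let $m=\operatorname{rank}B$, and let $m_*$ be the least rank of a linear acyclic model with covariance $\Sigma$. Given exact distributions, $4m^2+16m$ interventions leave at most $2(m-m_*)$ wrong nodes. In particular, a model of minimal rank is recovered exactly.*

Minimal rank is analogous to the sparsest-representation condition of [18], but the minimizer need not be unique in any sense. Both results are proven in Appendix E.

## 5 Discussion

We have shown that factor structure allows a number of experiments independent of $d$ to determine nearly all causal mechanisms. For linear models with $m=20$, Theorem 1 uses at most 270 targets and leaves at most 120 wrong nodes, however many genes are measured.

The results have limitations. They assume acyclicity, no hidden confounding, Gaussian noise and perfect interventions. They do not say which nodes are wrong. Theorem 3 measures error under $P$, so it does not cover extrapolation far outside the observed data. The polynomial exponents are large and unoptimized, and we report no experiments.

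Our bounds match when $r=O(m)$. We do not know whether the dependence on $r$ is necessary for wider networks. Extensions to feedback loops and count data also remain open.

## References

[1] A. Dixit et al. Perturb-Seq: Dissecting molecular circuits with scalable single-cell RNA profiling of pooled genetic screens. *Cell*, 2016.

[2] F. Eberhardt, C. Glymour, R. Scheines. N−1 experiments suffice to determine the causal relations among N variables. In *Innovations in Machine Learning*, 2006.

[3] R. Lopez, J.-C. Hütter, J. K. Pritchard, A. Regev. Large-scale differentiable causal discovery of factor graphs. *NeurIPS*, 2022.

[4] J. Robins, R. Scheines, P. Spirtes, L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 2003.

[5] C. Uhler, G. Raskutti, P. Bühlmann, B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 2013.

[6] P.-L. Loh, P. Bühlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. *JMLR*, 2014.

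[7] B. Mazaheri, J. Zhang, C. Uhler. Relaxing faithfulness with intervention-only causal discovery. *UAI*, 2026.

[8] Z. Fang, S. Zhu, J. Zhang, Y. Liu, Z. Chen, Y. He. On low rank directed acyclic graphs and causal structure learning. arXiv:2006.05691, 2020.

[9] T. Saulus, S. Lacoste-Julien, D. Sridhar. Unsupervised causal abstractions discovery. arXiv:2606.19594, 2026.

[10] Y. Gu, Y. Song, W. Qian, Y. Wang, J. Welch. Amortized Bayesian causal discovery of extended factor graphs. arXiv:2607.22934, 2026.

[11] D. Choo, K. Shiragur, A. Bhattacharyya. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022.

[12] A. Zweig, Z. Lin, E. Azizi, D. Knowles. Towards identifiability of interventional stochastic differential equations. arXiv:2505.15987, 2025.

[13] J. Peters, P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 2014.

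[14] W. Chen, M. Drton, Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 2019.

[15] T. W. Anderson, H. Rubin. Statistical inference in factor analysis. *Third Berkeley Symposium*, 1956.

[16] L. Li, M. Littman, T. Walsh. Knows what it knows: A framework for self-aware learning. *ICML*, 2008.

[17] B. Mathes, M. Omladič, H. Radjavi. Linear spaces of nilpotent matrices. *Linear Algebra and its Applications*, 1991.

[18] G. Raskutti, C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 2018.

[19] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

# Appendices

Appendix A establishes the properties of signatures. Appendices B and C prove the upper and lower bounds for exact distributions. Appendix D treats finite samples, and Appendix E gives the polynomial-time algorithm. Throughout, we view $\xi_j=x_j-f_j(x)$ as a function of $x$.

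## A Properties of Signatures

### A.1 Proof of Lemma 1

*Part 1.* Both $\xi_j$ and $\omega_j=\mathbb E\xi_j^2$ are determined by $P$ and $f_j$.

*Part 2.* Suppose $i$ is no later than $j$ in the ordering. Then $\partial_jf_i=0$ and $f_i(X)$ is independent of $\xi_j$. So $c_j(f_i)=0$.

*Part 3.* By acyclicity, $x\mapsto x-f(x)$ has a Lipschitz inverse. Thus $p$ has Gaussian tails, and $\nabla\log p$ grows at most linearly. We may therefore integrate by parts in (3). Since $-\partial_j\log p=\xi_j/\omega_j-\sum_i\xi_i\,\partial_jf_i/\omega_i$,

$$c_j(\varphi)=\mathbb E\Big[\varphi\sum_i\frac{\xi_i}{\omega_i}\,\partial_jf_i\Big].\tag{5}$$

If $\sum_j\lambda_jU_j=0$, then $f$ is constant in the direction $\lambda$, and (5) gives $\sum_j\lambda_jc_j=0$. Hence $c_j$ is a linear function of $U_j$. Modulo constants, $f_j$ is a linear function of $A_j$. So $t_j$ is a linear function of $A_j\otimes U_j\in\mathbb R^{mr}$.

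In the linear case, number the nodes in causal order. Let $j_k$ be the first index at which $\operatorname{span}(b_1,\dots,b_j)$ has dimension $k$. Rows $1,\dots,j_k$ of $B$ vanish in columns $j_k,\dots,d$, so these columns have rank at most $m-k$. As $c_j=(I-B)^{-1}Be_j$, the space $C_k=\operatorname{span}\{c_j:j\ge j_k\}$ has dimension at most $m-k$.

Each $b_j$ is a combination of the $b_{j_k}$ with $j_k\le j$. All signatures therefore lie in $\sum_kb_{j_k}\otimes C_k$, whose dimension is at most $\sum_{k=1}^m(m-k)=m(m-1)/2$.

*Part 4.* We have $\Sigma-\Omega=\operatorname{Cov}(f,X)+\operatorname{Cov}(\xi,f)$, and each term has rank at most $m$. If $\Sigma=\Sigma'$, the diagonal matrix $\Omega-\Omega'$ has rank at most $4m$. ∎

### A.2 Proof of Lemma 2

Put $\alpha=\mathbb E[\xi_j(\xi_j-\xi'_j)]$ and $\alpha'=\mathbb E[\xi'_j(\xi'_j-\xi_j)]$. Since $\xi_j-\xi'_j=f'_j-f_j$,

$$\alpha+\alpha'=\|f_j-f'_j\|_P^2,\qquad \alpha-\alpha'=\omega_j-\omega'_j.$$

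From $\mathbb E[\xi_jf_j]=0$ and $\partial_jf'_j=0$, we get $\alpha=\mathbb E[\xi_jf'_j]=\omega_jc_j(f'_j)$. Likewise, $\alpha'=\omega'_jc'_j(f_j)$. Now use $(\alpha+\alpha')^2=(\alpha-\alpha')^2+4\alpha\alpha'$. ∎

## B Identification from Exact Distributions

### B.1 Proof of Proposition 1

By (2) and Lemma 1(1), $t'_s=t_s$ for $s\in S$. If $t'_j$ is in their span, Lemma 1(2) gives $\operatorname{Tr}(t_jt'_j)=0$. Then (4) reduces to

$$\|f_j-f'_j\|_P^2=|\omega_j-\omega'_j|.\tag{6}$$

The right side vanishes for all but $4m$ nodes. Where it does, $f_j=f'_j$ everywhere, because both are continuous and $p>0$. ∎

### B.2 Proof of Theorem 1

A fit always exists, since the true model is one. We claim that each new target $j$ satisfies

$$\omega_j\ne\omega_j^0\qquad\text{or}\qquad t_j\notin\operatorname{span}\{t_s:s\in S\}.$$

Suppose neither holds. Then $\omega_j=\omega'_j$, and $t_j$ is a combination of the $t_s=t'_s$. Lemma 1(2), applied to $M'$, gives $\operatorname{Tr}(t_jt'_j)=0$. By (4), $f_j=f'_j$. Thus $t'_j=t_j$ is in the span, which contradicts the choice of $j$.

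By Lemma 1, the first alternative occurs at most $4m$ times. The second occurs at most $mr$ times, or $m(m-1)/2$ times in $\mathcal L(m)$. This bounds the number of interventions.

At termination, (6) shows that $f'_j=f_j$ whenever $\omega_j=\omega'_j=\omega^0_j$. At every other node, at least two of the three pairs among these variances disagree. Each pair disagrees at no more than $4m$ nodes, so at most $12m/2=6m$ nodes are wrong. ∎

## C Proof of Theorem 2

In each part, we draw the true model at random from a family with a common observational law. By averaging, it suffices to treat deterministic procedures. Unused nodes are isolated.

### C.1 A reversal for each pair of factors

Let $n=\lfloor d/(k^2+2k)\rfloor$. Since $k^2+2k<m^2/4$, we have $n\ge d/m^2\ge m$. Take disjoint groups $\mathcal U_i,\mathcal W_{il},\mathcal V_l$ of $n$ nodes each, for $i,l\in[k]$. Write $\bar x_G=n^{-1/2}\sum_{j\in G}x_j$. The base model is:

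| Node | Mechanism | Noise variance |
|---|---|---|
| $u\in\mathcal U_i$ | $0$ | $1$ |
| $w\in\mathcal W_{il}$ | $\bar x_{\mathcal U_i}$ | $1$ |
| $v\in\mathcal V_l$ | $\frac12\sum_i\bar x_{\mathcal W_{il}}$ | $1/2$ |

Fix $i$, $l$, $u\in\mathcal U_i$ and $v\in\mathcal V_l$. With $w$ ranging over $\mathcal W_{il}$, define

$$s=\bar x_{\mathcal U_i}-\frac{x_u}{\sqrt n},\qquad y_w=x_w-s,\qquad z=\frac1{\sqrt n}\sum_wy_w,\qquad y_v=x_v-f_v(x)+\frac z2.$$

Note that $y_v-x_v$ depends only on $\mathcal U_i\setminus\{u\}$ and on the groups $\mathcal W_{i'l}$ with $i'\neq i$. Up to a constant, the nodes of $Z=\{u,v\}\cup\mathcal W_{il}$ contribute to $-2\log p$ the terms

$$x_u^2+\sum_w\Big(y_w-\frac{x_u}{\sqrt n}\Big)^2+2\Big(y_v-\frac z2\Big)^2=2x_u^2+2y_v^2-2z(x_u+y_v)+\sum_wy_w^2+\frac{z^2}2.$$

This is symmetric in $x_u$ and $y_v$. The density is therefore unchanged if we replace the equations on $Z$ by

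$$y_v=\xi_v,\qquad y_w=y_v/\sqrt n+\xi_w,\qquad x_u=z/2+\xi_u,$$

with noise variances $1$, $1$ and $1/2$.

The new model is acyclic. A valid order lists all $\mathcal U$-nodes except $u$, then the $\mathcal W$-groups with first index other than $i$, then $v$, $\mathcal W_{il}$, $u$, and finally the rest. It has at most $2k+3\le m$ distinct nonzero mechanisms, so it lies in $\mathcal L(m)$.

Choose $(i,l,u,v)$ uniformly. Any fixed node lies in $Z$ with probability at most $\max\{1/k^2,1/(kn)\}=1/k^2$. So with probability at least $1-K/k^2$, the targets that the procedure chooses on the base model all miss $Z$. By (2), it then gives the same output on both models.

The new mechanism of each $w\in\mathcal W_{il}$ determines $(u,v)$, because it involves all of $\mathcal U_i$ except $u$, and only $v$ from $\mathcal V_l$. Given $(i,l)$, the base-model output for $w$ is thus correct with probability at most $1/n^2$. With probability at least $1-1/n$, it is wrong on all $n$ nodes of $\mathcal W_{il}$. A union bound proves part 1. ∎

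### C.2 Isolated reversals

Let $k'=\lfloor m/3\rfloor$ and $n=\lfloor d/(2k')\rfloor\ge\max\{8,d/(4k')\}$. Form $k'$ independent blocks, each with $n$ sources and $n$ sinks. Each sink equals the sum of the sources in its block plus noise, and all noise variances are $1$.

In each block, independently choose a uniform source $u$ and sink $v$. Put $y=x_v-\sum_{u'\ne u}x_{u'}$, summing over the other sources of the block. The identity

$$x_u^2+(y-x_u)^2=y^2/2+2(x_u-y/2)^2$$

lets us reverse the edge $u\to v$ without changing $p$. Only the equations of $u$ and $v$ change, and the total rank is at most $3k'\le m$.

Fix a block and condition on the choices in the others. Until it targets $u$ or $v$, the procedure behaves as if this block were unmodified. If it gets the whole block right, one of three events occurs.

- One of its first $\lfloor n/4\rfloor$ targets in the block is $u$ or $v$. This has probability at most $1/4$.
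- It never targets $u$ or $v$, yet outputs the correct mechanism for $v$. That mechanism determines $u$, so this has probability at most $1/n\le1/8$.
- It places more than $n/4$ targets in the block.

In any run, the third event occurs in at most $4K/n\le k'/8$ blocks. The expected number of fully correct blocks is therefore at most $k'/2$. This proves part 2. ∎

## D Finite-Sample Analysis

In this appendix and the next, $x\lesssim y$ means $x\le R^{C}y$ for an absolute constant $C$. We use the tolerances

$$\tau=R^{-a},\quad\gamma=\tau^3,\quad\eta=\tau^4,\quad\theta=\tau^5,\quad\Lambda=\tau^{-6},\quad\nu=\tau^{12}.$$

The constants hidden in $\lesssim$ never depend on $a$. We choose $a$ last, as a sufficiently large absolute integer. Any fixed positive power of $\tau$ then absorbs the hidden factors. For example, $R^C\Lambda\nu\le\theta$.

### D.1 Approximate spanning lemma

Say that $x$ is *$\sigma$-spanned* by a family $(x_s)$ if $\|x-\sum_s\lambda_sx_s\|\le\sigma$ for some coefficients with $|\lambda_s|\le\Lambda$.

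**Lemma 3.** *Let $x_1,\dots,x_K$, with $K\le d$, lie in a seminormed space of dimension at most $D$ and satisfy $\|x_i\|\le\rho\lesssim1$. If no $x_i$ is $\theta$-spanned by its predecessors, then $K\le2D$.*

*Proof.* We use the pigeonhole argument of Siegel's lemma. Consider the $(\Lambda+1)^K$ sums $\sum_in_ix_i$ with $n_i\in\{0,\dots,\Lambda\}$. If two were within $\theta$, dividing their difference by its last nonzero coefficient would show that some $x_i$ is $\theta$-spanned by its predecessors.

The sums are therefore $\theta$-separated points in a ball of radius $d\Lambda\rho$. Pass to the quotient on which the seminorm is a norm, and compare volumes:

$$(\Lambda+1)^K\le(1+2d\Lambda\rho/\theta)^D\le(1+\Lambda^2)^D\le(\Lambda+1)^{2D}.\qquad∎$$

### D.2 Stability lemma

Set $\delta=\nu^{64}$, and let $M^0$ be a fit to the observational regime. Let $\mathcal N$ consist of the models in $\mathcal C$ whose observational law is within $2\delta$ of that of $M^0$. It contains the true model and every fit. Define a seminorm on finite-rank operators by

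$$\|t\|=\sup\{|\operatorname{Tr}(tt'')|:t''\text{ is a signature of a model in }\mathcal N\}.$$

We apply it only to combinations of signatures of models in $\mathcal N$. It depends only on $\mathcal C$ and $M^0$, and each such signature has $\|t\|\lesssim1$.

**Lemma 4.** *Let $M$ be the true model and $M'$ a fit to the regimes seen so far.*

1. *The noise variances of any two models in $\mathcal N$ differ by more than $\theta$ at no more than $4m$ nodes.*
2. *Identity (4) holds up to an additive error $\lesssim\nu$.*
3. *$\|t_j-t'_j\|+|\omega_j-\omega'_j|\lesssim\|f_j-f'_j\|_P+\nu$ for every $j$.*
4. *$\|f_s-f'_s\|_P\lesssim\nu$ for $s\in S$.*

*Proof.* Regularity gives $\|X\|\le\kappa(\|\xi\|+\kappa)$, so moments of any fixed order are $\lesssim1$. The functions $f_j$, $\xi_j$, $\partial_j\log p$ and the sum in (5) are all $\lesssim1+\|x\|$ in absolute value. Suppose $|\varphi|\lesssim1+\|x\|^2$. By Cauchy–Schwarz, its expectations under two models in $\mathcal N$ differ by $\lesssim\sqrt\delta$.

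*Parts 1 and 2.* The last observation gives $\|\Sigma-\Sigma'\|\lesssim\sqrt\delta$ for any two models in $\mathcal N$. So $\Omega-\Omega'$ is within $\theta$, in operator norm, of a matrix of rank at most $4m$. At most $4m$ of its singular values then exceed $\theta$. The same observation lets us replace $P'$ by $P$ in each expectation in the proof of Lemma 2.

*Part 3.* First, $|\omega_j-\omega_j'|\lesssim\|f_j-f'_j\|_P+\sqrt\delta$, because $\omega_j=\|\xi_j\|_P^2$. Next, for a signature $t''$ formed from $f''$ and $c''$,

$$\operatorname{Tr}((t_j-t'_j)t'')=(c_j-c'_j)(f'')\,c''(f_j)+c'_j(f'')\,c''(f_j-f'_j).$$

Formula (3) gives $|(c_j-c'_j)(f'')|\lesssim\|f_j-f'_j\|_P+\sqrt\delta$. Formula (5) and Cauchy–Schwarz give $|c''(f_j-f'_j)|\lesssim\|f_j-f'_j\|_P+\delta^{1/4}$. The other two factors are $\lesssim1$.

*Part 4.* By (2),

$$p\,q(x_s)\,(p'_s-p_s)=p_sp'_s\,(p^{(s)}-p'^{(s)})+q(x_s)\,p_s\,(p'-p).$$

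Hence $\mathbb E[q(X_s)|p'_s-p_s|]\lesssim\delta$. Gaussian integration gives $\mathbb E[p_s^{-1/2}]\lesssim1$. Also $\mathbb E[1/q(X_s)]\lesssim1$, because $X_s^2/(2R^6)\le1+\chi_d^2/R^3$, where $\chi^2_d=\sum_j\xi_j^2/\omega_j$.

Put $h=\delta^{1/16}$. By Markov's inequality, outside an event of probability $\lesssim h$,

$$q(X_s)\ge\delta^{1/8},\qquad p_s\ge\delta^{1/8},\qquad q(X_s)|p'_s-p_s|\le\delta^{1/2}.$$

There, $\ell=\log(p_s/p'_s)$ satisfies $|\ell|\le2\delta^{1/4}$. Shifting $P$ by $\pm he_s$ moves it by at most $h\,\mathbb E|\partial_s\log p|\lesssim h$ in total variation. So, outside an event of probability $\lesssim h$, the bound on $\ell$ holds at all three points $X$ and $X\pm he_s$.

The function $\ell$ is quadratic in $x_s$, so its central differences equal its derivatives. On this event,

$$|1/\omega'_s-1/\omega_s|\lesssim\delta^{1/8},\qquad|\xi'_s/\omega'_s-\xi_s/\omega_s|\lesssim\delta^{3/16}.$$

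Applying Cauchy–Schwarz on the complementary event gives $\mathbb E(\xi_s-\xi'_s)^2\lesssim\sqrt h=\nu^2$. ∎

### D.3 Proof of Theorem 3

Repeatedly fit $M'$ and look for $j\notin S$ such that $|\omega'_j-\omega_j^0|\le\theta$ and $t'_j$ is not $\tau$-spanned by $(t'_s)_{s\in S}$. If one exists, intervene on it. Otherwise return $M'$. By Lemma 4, $\|t_s-t'_s\|\lesssim\nu$ for $s\in S$. Exchanging $(t_s)$ and $(t'_s)$ therefore changes a spanning error by at most $\theta$.

*Number of interventions.* Suppose a new target has $|\omega_j-\omega^0_j|\le\theta$ and $t_j$ is $\theta$-spanned by $(t_s)$. Then $t_j$ is $2\theta$-spanned by $(t'_s)$, and Lemma 1(2) gives $|\operatorname{Tr}(t_jt'_j)|\le2\theta$. Parts 2 and 3 of Lemma 4 yield $\|t_j-t'_j\|\lesssim\theta^{1/4}=\tau^{5/4}$. Thus $t'_j$ is $\tau$-spanned by $(t'_s)$, a contradiction.

Every target therefore violates one of the two suppositions. By Lemma 4(1) and Lemma 3, there are at most $4m+2mr$ targets.

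*Accuracy.* For all but $8m$ nodes, both $\omega_j$ and $\omega'_j$ are within $\theta$ of $\omega^0_j$. If such a node is in $S$, Lemma 4(4) applies. Otherwise $t'_j$ is $2\tau$-spanned by $(t_s)$, so $|\operatorname{Tr}(t_jt'_j)|\le2\tau$. In both cases $\|f_j-f'_j\|_P\lesssim\tau^{1/4}$, and the error is at most $\varepsilon$.

*Samples.* We use the minimum-distance method [19]. In each of the $d+1$ possible regimes, consider the at most $|\mathcal C|^2$ sets on which the density of one model exceeds that of another. By Hoeffding's inequality, with probability at least $1-\beta$, the stated sample size estimates all their probabilities to within $\delta/2$.

Return any model that matches these estimates to within $\delta/2$ in the regimes seen. The true model qualifies. Any qualifying model is within $\delta$ of it, because total variation is attained on one of these sets. ∎

## E The Polynomial-Time Algorithm

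### E.1 Estimates

Under an intervention on $j$, $\mathbb E[XX_j]=e_j+c_j$. Moreover,

$$\Sigma^{-1}(e_j+c_j)=(e_j-b_j)/\omega_j,\tag{7}$$

which determines $\omega_j$ and $b_j$, since $b_j(j)=0$. Conversely, any ordering defines a linear model $M'$ with law $P$, by regressing each node on its predecessors. Its total effects are given by (7).

We use the extended signature $z_j=(b_j,c_j,b_jc_j^\top)$, and we measure spanning in the largest-entry norm. The true $z_j$ span a space of dimension at most $D=m(m+3)/2$.

All these quantities, and the covariances $\operatorname{Cov}(\xi'_i,\xi_j)$, are functions of second moments. Their sizes and local Lipschitz constants are $\lesssim1$, uniformly over orderings. With polynomially many samples per regime, all their estimates are therefore accurate to $\nu$ in every entry, with probability at least $1-\beta$. We assume this event and mark estimates with hats.

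### E.2 Reference variances

Let $L=\Sigma-\Omega$, which has rank at most $2m$. We have estimates of its off-diagonal entries, and of the whole row $L_s$ for $s\in S$.

As long as some $j\notin S$ has a row $\hat L_j$ that is not $2\theta$-spanned by $(\hat L_s)_{s\in S}$, with coordinate $j$ omitted, intervene on $j$. The true row of such a node is not $\theta$-spanned by the earlier true rows. By Lemma 3, this stage takes at most $4m$ interventions.

For each remaining $j$, take spanning coefficients $\lambda_{js}$ and set $\omega^0_j=\hat\Sigma_{jj}-\sum_s\lambda_{js}\hat L_{sj}$. The vector $L_j-\sum_s\lambda_{js}L_s$ lies in the row space of $L$. Its $j$th entry is within $\theta$ of $\omega^0_j-\omega_j$, and its other entries are at most $3\theta$ in absolute value.

Let $E$ be the set of remaining nodes with $|\omega^0_j-\omega_j|>3d\theta$. Restricted to the coordinates in $E$, their vectors form a strictly diagonally dominant matrix. Hence $|E|\le2m$.

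### E.3 Main loop

For $s\in S$, write $u\prec s$ if $|\hat b_s(u)|>\nu$, and $s\prec v$ if $|\hat c_s(v)|>\nu$. Each of these is a true ancestor relation. Given a list $Q$, call $j\notin Q$ *free* if no $u\notin Q$ satisfies $u\prec j$.

Each round starts from the empty list. It appends to $Q$, for as long as possible, any free node that is in $S$ or satisfies $\widehat{\operatorname{Var}}(X_j\mid X_Q)\le\omega_j^0+\eta$. If $Q$ becomes a full ordering, let $M'$ be its regression model. The round ends with the first applicable action.

- **(a)** If $Q$ is incomplete, intervene on a free node and update $\prec$. While the latest target is not free, follow $\prec$ backwards from it, outside $Q$, to a free node. Intervene on that node and update $\prec$ again.
- **(b)** If some $j\notin S$ has $\hat\omega'_j<\omega^0_j-\gamma$, intervene on the first such node in $Q$. Then find its predecessor $i$ with the largest $|\widehat{\operatorname{Cov}}(\xi'_i,\xi_j)|$. Intervene on $i$ if it exists and is not in $S$.
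- **(c)** If some $j\notin S$ has $\hat z'_j$ not $\tau$-spanned by $(\hat z_s)_{s\in S}$, intervene on one such node.
- **(d)** Return the estimates of $M'$.

Every round but the last adds a target, so there are at most $d+1$ rounds. Each spanning test is a linear program with data of $O(\log R)$ bits. The running time is therefore polynomial.

### E.4 Proof of Theorem 4

**Rounds of type (a).** A directed path with $k$ edges gives a triangular $k\times k$ submatrix of $B$ with nonzero diagonal. Paths thus have at most $m$ edges. Each target in the round is a proper ancestor of the previous one, so the round has at most $m+1$ targets.

The relation $\prec$ only grows, so each target was already free when the list stopped. It was therefore outside $S$ and failed the variance test. The last target $j$ is still free after its own intervention, so $|b_j(u)|\le2\nu$ for $u\notin Q$. Hence $\operatorname{Var}(X_j\mid X_Q)\le\omega_j+4\kappa d\nu^2$. Failing the test then forces $j\in E$. These rounds use at most $2m(m+1)$ interventions in total.

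**Estimates for a full ordering.** Let $S$ be the target set at the start of the round. Call $i\notin S$ *informative* if $i\in E$ or $z_i$ is not $\theta$-spanned by $(z_s)_{s\in S}$. All other nodes, including those in $S$, are non-informative. By Lemma 3, at most $2m+2D$ rounds target an informative node.

Let $Q_i$ be the set of predecessors of $i$, and let $\Pi_i$ be the $L^2(P)$ projection onto the span of $X_{Q_i}$. We claim that every non-informative $i$ satisfies

$$\|\xi'_i-\xi_i+\Pi_i\xi_i\|_P\lesssim\sqrt\eta,\qquad\big|\,\|\Pi_i\xi_i\|_P^2-(\omega_i-\omega'_i)\big|\lesssim\eta.\tag{8}$$

To see this, put

$$x_i=\max_{u\notin Q_i}|b_i(u)|,\qquad y_i=\max_{v\in Q_i}|c_i(v)|,\qquad\zeta=\sum_{u\notin Q_i}b_i(u)X_u,$$

with $y_i=0$ if $Q_i$ is empty. Then $\xi'_i=(I-\Pi_i)(\xi_i+\zeta)$, and $\zeta$ is uncorrelated with $\xi_i$. Thus

$$\omega'_i=\omega_i-\|\Pi_i\xi_i\|_P^2-2\operatorname{Cov}(\Pi_i\xi_i,\zeta)+\|(I-\Pi_i)\zeta\|_P^2.\tag{9}$$

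We have $\operatorname{Cov}(X_v,\xi_i)=\omega_ic_i(v)$ for $v\ne i$, so $\|\Pi_i\xi_i\|_P\lesssim y_i$. Also $\|\zeta\|_P\lesssim x_i$ and $\|(I-\Pi_i)\zeta\|_P^2\ge x_i^2/\kappa$. It therefore suffices to show that $x_iy_i\lesssim\theta$ and $x_i^2\lesssim\eta$.

For $i\in S$, we have $x_i,y_i\le2\nu$, because $Q$ respects $\prec$. Now let $i\notin S$, $v\in Q_i$ and $u\notin Q_i$. For each $s\in S$, either $u$ does not precede $s$, or $v$ does. In both cases $|b_s(u)c_s(v)|\lesssim\nu$. Since $z_i$ is $\theta$-spanned, $x_iy_i\lesssim\theta$.

The variance test and $i\notin E$ give $\omega'_i\le\omega_i+2\eta$. By (9), $x_i^2\lesssim\eta+y_i^2$. If $y_i\le\sqrt\theta$, this is the required bound. Otherwise $x_iy_i\lesssim\theta$ gives $x_i\lesssim\sqrt\theta$. This proves (8).

**Rounds of type (b).** Suppose the first target $j$ is non-informative, and put $\rho=\|\Pi_j\xi_j\|_P$. By (8), $\rho^2\ge\gamma/2$. The residuals $\xi'_i$ with $i\in Q_j$ form an orthogonal basis of the range of $\Pi_j$, so

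$$\max_{i\in Q_j}|\operatorname{Cov}(\xi'_i,\xi_j)|\ge\rho/\sqrt{d\kappa}.$$

Let $i\in Q_j$ be non-informative. Then $\|\Pi_i\xi_i\|_P\lesssim\sqrt\gamma$. For $i\in S$ this follows from $y_i\le2\nu$. For $i\notin S$ it follows from (8) and the choice of $j$ as the first node failing the test in (b). Since $\xi_i$ and $\xi_j$ are uncorrelated, and $\Pi_i\xi_i$ lies in the range of $\Pi_j$, (8) gives

$$|\operatorname{Cov}(\xi'_i,\xi_j)|\lesssim\sqrt\gamma\,\rho+\sqrt\eta\lesssim\sqrt\tau\,\rho.$$

This is below the maximum by more than $2\nu$. The selected predecessor is therefore informative.

**Rounds of type (c).** As (b) does not apply, every non-informative $i$ has $\|\Pi_i\xi_i\|_P\lesssim\sqrt\gamma$. By (8), $\|\xi'_i-\xi_i\|_P\lesssim\sqrt\gamma$. With (7), this gives

$$\|z'_i-z_i\|+|\omega'_i-\omega_i|\lesssim\tau^{3/2}.\tag{10}$$

So $\hat z'_i$ is $\tau$-spanned by $(\hat z_s)$, and the target must be informative.

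**Conclusion.** Each round of type (b) or (c) uses at most two interventions and targets an informative node. The total number of interventions is at most

$$4m+2m(m+1)+2(2m+2D)=4m^2+16m.$$

In the final round, (10) covers the nodes of $S$. For $j\notin S\cup E$, the two variance tests give $|\omega_j-\omega'_j|\le2\gamma$. Also $t'_j$ is $2\tau$-spanned by $(t_s)$, so Lemma 1(2) gives $|\operatorname{Tr}(t_jt'_j)|\lesssim\tau$. By (4) and (7), the errors in $b_j$, $c_j$ and $\omega_j$ are $\lesssim\tau^{1/4}$, and hence at most $\varepsilon$. ∎

### E.5 Proof of Proposition 2

Run the algorithm on exact moments. Every $z_j$ and $z'_j$ comes from one of the finitely many regressions determined by $\Sigma$. For $R$ large enough in terms of $\Sigma$, (10) therefore forces equality, and being $\tau$-spanned forces membership in the span. At termination, $z'_s=z_s$ for $s\in S$, and these vectors span every $z'_j$.

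Let $\Delta=B-B'$. The rows $b_s$ span the row space of $B'$. So the row space of $B$ contains those of both $B'$ and $\Delta$. We show that these two intersect trivially.

For $s\in S$, we have $\Delta(e_s+c_s)=c_s-c'_s=0$. If $y^\top B'$ lies in the row space of $\Delta$, then

$$0=y^\top B'(e_s+c_s)=y^\top c'_s\qquad(s\in S).$$

The $c'_s$ span the columns of $B'(I-B')^{-1}$, so $y^\top B'=0$. It follows that $\operatorname{rank}\Delta\le m-\operatorname{rank}B'\le m-m_*$.

Finally, the diagonal matrix

$$\Omega-\Omega'=(I-B)\Sigma(I-B)^\top-(I-B')\Sigma(I-B')^\top$$

has rank at most $2\operatorname{rank}\Delta$. Equation (6) holds at every node, so at most $2(m-m_*)$ nodes are wrong. ∎
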